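\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\numberwithin{equation}{section}

\def\qed{{\hfill $\Box$ \bigskip}}
\def\pf{\noindent{\bf Proof.} }
\def\R{{\mathbb R}}
\def\bx{\mathbf{x}}
\def\bb{\boldsymbol{\beta}}
\def\bd{\boldsymbol{\delta}}
\def\Pb{\overline{\Phi}}
\def\BB{{\cal B}}

\title{\Large\bf On the Uniqueness of the Conditional Maximum Likelihood Estimator When Truncation and Censoring Are Combined}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The log likelihoods of the truncated regression model and of the Tobit model are both concave, but in different parameterizations. We ask whether false maxima appear when truncation and censoring act on one sample. For a normal sample truncated from below and censored from above, at arbitrary individual thresholds, we prove that the likelihood equations have at most one solution and that it is the global maximum. This holds although no reparameterization makes all these log likelihoods concave. We also give an explicit necessary and sufficient condition for the solution to exist. If the two mechanisms act on the same side, or if one regressor is added, a correctly specified model can have any number of false maxima that persist as the sample grows.
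\end{abstract}

\noindent{\bf Running Title:} Uniqueness of the conditional ML estimator under truncation and censoring

\section{Introduction}

Truncation removes an observation from the sample, while censoring keeps it and hides its value. Models for both are usually fitted by conditional maximum likelihood (ML), and the estimator is found by solving the likelihood equations numerically. Large sample theory describes the global maximizer, so one needs to know that the equations have no other solution. We first recall why this is so for each mechanism separately, and then combine the two.

\subsection{Truncated Regression Model and Tobit Model}

Both models start from a latent variable $y_t^*$ which, given a vector $\bx_t$ of $K$ regressors, is $N(\bx_t'\bb_0,\sigma_0^2)$. If $y_t^*$ falls beyond a known threshold, the truncated regression model drops the observation, and the Tobit model records the threshold. For hypothetical values $(\bb,\sigma)$ put
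\begin{equation}
\bd=\bb/\sigma,\qquad \gamma=1/\sigma .
\end{equation}
We write $\phi$ and $\Phi$ for the standard normal density and distribution function, $\Pb=1-\Phi$, and $\lambda=\phi/\Pb$ for the inverse Mills ratio.

The asymptotic theory for bounded fixed regressors goes back to Amemiya (1973). For random regressors, Wang (2008) took up two conjectures of Hayashi (2000) and verified the conditions for asymptotic normality in both models when $E(\bx_t\bx_t')$ is nonsingular. His parallel treatment displays one difference between the models. In $(\bd,\gamma)$, the censoring term of the Hessian is negative semidefinite, and the truncation term is positive semidefinite. Thus the Tobit log likelihood is concave in $(\bd,\gamma)$, as Olsen (1978) found. The truncated log likelihood need not be, but it is concave in $(\bb/\sigma^2,1/\sigma^2)$. For uniqueness in that model see Orme (1989) and Orme and Ruud (2002). Neither argument covers a likelihood with terms of both kinds.

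\subsection{The Combined Model}

\noindent{\bf Assumption 1.} The vectors $(y_t^*,\bx_t,c_t,u_t)$, $t=1,\dots,n$, are i.i.d., with $-\infty\le c_t<u_t\le\infty$. Given $(\bx_t,c_t,u_t)$, the law of $y_t^*$ is $N(\bx_t'\bb_0,\sigma_0^2)$ conditioned to exceed $c_t$.

\medskip
\noindent{\bf Assumption 2.} One observes $\bx_t$, $c_t$, $y_t=\min\{y_t^*,u_t\}$ and $D_t=1_{\{y_t^*\ge u_t\}}$.

\medskip
In terms of the hazard rate $h_t(y)=\gamma\lambda(\gamma y-\bx_t'\bd)$, the log conditional likelihood is $\ell=\sum_t\ell_t$, where
\begin{equation}\label{lik}
\ell_t(\bd,\gamma)=(1-D_t)\log h_t(y_t)-\int_{c_t}^{y_t}h_t(y)\,dy .
\end{equation}

On the logarithmic scale, and with $\bx_t=1$, this is the lognormal model for left truncated and right censored data. It is used for lifetimes with delayed entry and for insurance losses with a deductible and a policy limit. Balakrishnan and Mitra (2011) fit it by the EM algorithm. Poudyal (2021) derives its likelihood equations and information matrix for fixed thresholds and solves the equations numerically. We know of no uniqueness theorem for it.

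The closest results concern special cases or other families. For a normal sample with one truncation point and no censoring, the estimator exists exactly when the coefficient of variation of the excesses lies strictly between $0$ and $1$; see del Castillo (1994). For Weibull data, where the log hazard is linear in suitable parameters, Kundu, Mitra and Ganguly (2017) study unimodality under truncation and censoring. For log-logistic data with one truncation point, Kreer et al.\ (2022) give an existence criterion and leave uniqueness open. Williams, Kim and Crespi (2019) fit a normal model with truncation and censoring on the same side. Zilberstein et al.\ (2026) exhibit a false local optimum of the population likelihood in a truncated Cox model.

In this paper we determine when every stationary point of the normal likelihood is a global maximum, for every sample and every choice of thresholds. The answer is as follows.

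\begin{center}
\begin{tabular}{l|l|l}
mechanisms allowed & constant only & constant and one regressor\\ \hline
only truncation, or only censoring & yes (known) & yes (known)\\
both, on opposite sides only & yes (Theorem \ref{unique}) & no (Theorem \ref{reg})\\
both on one side & no (Theorem \ref{same}) & no (Theorem \ref{reg})
\end{tabular}
\end{center}

The main result is Theorem \ref{unique}. To prove it we show that the Hessian is negative definite at every stationary point, a standard strategy for which see M\"akel\"ainen, Schmidt and Styan (1981). The new step is to attach a curve to each direction, along which, to second order, the hazard is convex and log-concave at all values of $y$ simultaneously.

Section 2 treats uniqueness, existence and asymptotic normality for opposite sides. Section 3 treats the same side, and Section 4 adds a regressor. The first row of the table is given by the following two known propositions.

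\begin{prop}[Olsen (1978), Pratt (1981)]
If observations are censored from below or above at known thresholds, and none is truncated, the log likelihood is concave in $(\bb/\sigma,1/\sigma)$.
\end{prop}

\begin{prop}[exponential families; see Barndorff-Nielsen (1978)]
If observations are truncated from below or above at known thresholds, and none is censored, the log likelihood is concave in $(\bb/\sigma^2,1/\sigma^2)$.
\end{prop}

\section{Uniqueness of the Conditional ML Estimator under Truncation and Censoring on Opposite Sides}

In this section $\bx_t=1$. A \emph{sample} is any list of numbers $-\infty\le c_t<y_t<\infty$ and $D_t\in\{0,1\}$. We assume that the number $n_1=\sum_t(1-D_t)$ of uncensored observations is positive. Otherwise $\partial\ell/\partial\delta>0$ and there is no stationary point. We write
$$z_t=\gamma y_t-\delta,\qquad v_t=\gamma c_t-\delta,\qquad \lambda(-\infty)=\lambda'(-\infty)=0 .$$

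We begin with the conditional moments of a standard normal variable $Z$. Let
$$M_j(z)=\int_0^\infty s^je^{-zs-s^2/2}\,ds,\qquad r_j=M_j/M_{j-1},$$
so that $M_0=1/\lambda$ and $E[(Z-z)^j\mid Z>z]=r_1\cdots r_j$. Define
\begin{equation}
p=\frac1{r_1},\qquad P=p',\qquad k=\frac{p(1-P)}{r_2},\qquad Q=z+p,\qquad N=p(1+P).
\end{equation}
Part (i) of the next lemma is classical (Sampford (1953)). The function $P$ is the squared coefficient of variation of the excess, and its monotonicity is known from the truncated case (del Castillo (1994)). We need in addition the monotonicity of $k$.

\begin{lemma}\label{mills}
\begin{enumerate}
\item[(i)] Each $r_j$ is strictly decreasing, $\lambda'=\lambda/p$, $0<P<1$, $\lambda''>0$ and $(\log\lambda)''<0$. As $z\to\infty$, $r_j\sim j/z$, and $P$, $k$ and $\lambda'$ tend to $1$.
\item[(ii)] $P^2<k<P$, and $P$ and $k$ are strictly increasing.
\item[(iii)] $Q'=1+P=pr_2$, and $Q$ is a convex increasing bijection of $\R$. The function $N$ is strictly increasing, and $N'=(2P-k)Q'$.
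\end{enumerate}
\end{lemma}

\pf Integration by parts gives $M_1=1-zM_0$ and $M_2=M_0-zM_1$, that is, $r_1=\lambda-z$ and $r_2=p-z$. Since $M_j'=-M_{j+1}$, we have $\lambda'=\lambda r_1$ and $r_j'=r_j(r_j-r_{j+1})$. The latter is negative by the Cauchy--Schwarz inequality. Hence
$$P=pr_2-1>0,\qquad 1-P=-r_2'=r_2(r_3-r_2)>0,\qquad k=p(r_3-r_2).$$
Also $(\log\lambda)''=-P/p^2$ and $\lambda''=\lambda(1-P)/p^2$. Dominated convergence gives $z^{j+1}M_j\to j!$, and the limits in (i) follow.

Differentiating $P=pr_2-1$ and $k=2p/r_2-p^2$, we find
\begin{equation}\label{system}
P'=r_2(P-k),\qquad k'=\frac{2}{r_2}(k-P^2).
\end{equation}
We use the following observation twice. If $f(z)\to0$ as $z\to\infty$, and $f'<0$ wherever $f\le0$, then $f>0$ everywhere. Indeed, $f$ would decrease strictly forever from any point with $f\le0$.

Wherever $P-k\le0$ we have $k\ge P>P^2$, so $(P-k)'<0$ by \eqref{system}. Thus $P>k$ and $P'>0$ everywhere. Wherever $k-P^2\le0$ we then have $(k-P^2)'\le-2PP'<0$. Thus $k>P^2$ and $k'>0$ everywhere. This proves (ii). Part (iii) follows, since $pP'=(1+P)(P-k)$. \qed

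Next we construct the curves. Fix $(\delta,\gamma)$ and a real number $\zeta$, and let $Q_*,k_*,N_*$ be the values of $Q,k,N$ at $\zeta$. For $z=\gamma y-\delta$ and small $\tau$, set
\begin{equation}\label{curve}
\gamma(\tau)=\gamma\Bigl(1+\tau-\frac{k_*\tau^2}2\Bigr),\qquad
z(\tau)=z+\tau(z-Q_*)+\frac{\tau^2}{2}\bigl[N_*-k_*(z-Q_*)\bigr].
\end{equation}
As $z(\tau)$ is affine in $z$ with slope $\gamma(\tau)/\gamma$, there is a $\delta(\tau)$, not depending on $y$, such that $z(\tau)=\gamma(\tau)y-\delta(\tau)$. The curve $(\delta(\tau),\gamma(\tau))$ has initial velocity $(\delta+Q_*,\gamma)$. Because $Q$ is onto $\R$, every direction not parallel to the $\delta$ axis is a multiple of one of these velocities.

Let $U(z)$ and $V(z)$ be the first and second derivatives at $\tau=0$ of the log hazard $\log[\gamma(\tau)\lambda(z(\tau))]$. Then
\begin{equation}\label{UV}
U=1+\frac{z-Q_*}{p}=\frac{Q-Q_*}{p},\qquad
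V=-1-k_*U+\frac{N_*}{p}-P(U-1)^2 .
\end{equation}
By \eqref{lik}, the first two derivatives of $\ell$ along the curve at $\tau=0$ are
\begin{align}
\dot\ell&=\sum_t(1-D_t)U(z_t)-\sum_t\int_{v_t}^{z_t}\lambda U\,dz,\label{first}\\
\ddot\ell&=\sum_t(1-D_t)V(z_t)-\sum_t\int_{v_t}^{z_t}\lambda\,(V+U^2)\,dz.\label{second}
\end{align}
When $c_t=-\infty$, differentiation under the integral is justified by the Gaussian decay of $\lambda$ and its derivatives at $-\infty$. We shall also write
\begin{equation}\label{chi}
\lambda U=(z-\zeta)\chi,\qquad \chi(z)=\lambda'(z)\,\frac{Q(z)-Q_*}{z-\zeta}.
\end{equation}
By Lemma \ref{mills}, $\chi$, extended continuously to $\zeta$, is positive and strictly increasing on $\R$.

\begin{lemma}\label{key}
For every $\zeta$ and every $z\ne\zeta$,
$$-U(z)^2<V(z)\le0 .$$
Moreover $U(\zeta)=V(\zeta)=V'(\zeta)=0$.
\end{lemma}

\pf First we prove the lower bound. Expanding \eqref{UV} and using $N'=(2P-k)Q'$, we obtain
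\begin{align}
p\,(V+U^2)&=N_*-N+(2P-k_*)(Q-Q_*)+(1-P)pU^2\notag\\
&=\int_\zeta^z\Bigl\{2\bigl[P(z)-P(s)\bigr]+k(s)-k(\zeta)\Bigr\}Q'(s)\,ds+(1-P)pU^2 .\label{lower}
\end{align}
Since $P$ and $k$ are strictly increasing, the expression in braces has the sign of $z-\zeta$. So the oriented integral is positive, and $V+U^2>0$ for $z\ne\zeta$. The right side of \eqref{lower} and $U^2$ are both $O((z-\zeta)^2)$ near $\zeta$, which gives the last assertion.

Next we derive a differential equation for $V$. Write
$$\log[\gamma(\tau)\lambda(z(\tau))]=\log[\gamma(\tau)\phi(z(\tau))]-\log\Pb(z(\tau)).$$
Two derivatives at $\tau=0$ give $V=q+W$, where
$$q(z)=-1-k_*-(z-Q_*)^2-z\bigl[N_*-k_*(z-Q_*)\bigr]$$
is a quadratic with leading coefficient $-(1-k_*)<0$. The $z$ derivative of $-\log\Pb(z(\tau))$ is $\gamma(\tau)\lambda(z(\tau))/\gamma$, so $W'=\lambda(V+U^2)$. Both $V'$ and $W'$ vanish at $\zeta$, hence so does $q'$. Therefore
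\begin{equation}\label{ode}
V'=-2(1-k_*)(z-\zeta)+\lambda(V+U^2).
\end{equation}
For $z<\zeta$ both terms on the right are positive. Since $V(\zeta)=0$, we get $V<0$ on $(-\infty,\zeta)$.

It remains to treat $z>\zeta$, where $U>0$. We have $U'=(1+P-PU)/p$, which is positive wherever $U\le2$. So there is a $\zeta_1\in(\zeta,\infty]$ such that $U$ is increasing and less than $2$ on $(\zeta,\zeta_1)$, and $U\ge2$ on $[\zeta_1,\infty)$. On the latter set, \eqref{UV} gives
\begin{equation}\label{far}
V\le-1-P+N_*/p=(N_*-N)/p<0 .
\end{equation}
On $(\zeta,\zeta_1)$ we use \eqref{chi} to rewrite \eqref{ode} as
$$(\Pb V)'=\Pb\cdot(z-\zeta)\,\bigl[\chi U-2(1-k_*)\bigr].$$
Here $\chi U$ is increasing, so $(\Pb V)'$ changes sign at most once, and only from negative to positive. Thus $\Pb V$ is at most the larger of its limits at the two end points. The limit at $\zeta$ is $0$. If $\zeta_1<\infty$, the limit at $\zeta_1$ is negative by \eqref{far}. If $\zeta_1=\infty$, then $V$ is bounded on $(\zeta,\infty)$ by \eqref{UV}, and the limit is $0$. Hence $V\le0$. \qed

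We can now prove the main result.

\begin{thm}\label{unique}
For every sample, $\ell$ has at most one stationary point in $\R\times(0,\infty)$. If there is one, it is the global maximizer, and the Hessian there is negative definite. In all cases, every set $\{\ell\ge a\}$ is connected.
\end{thm}

\pf At every point,
$$\frac{\partial^2\ell}{\partial\delta^2}=\sum_t(1-D_t)(\log\lambda)''(z_t)-\sum_t\bigl[\lambda'(z_t)-\lambda'(v_t)\bigr]<0 .$$
At a stationary point, the second derivative of $\ell$ along a curve equals the Hessian form of its velocity. By \eqref{second} and Lemma \ref{key}, it is negative for every curve \eqref{curve}. These curves supply all the remaining directions, so the Hessian is negative definite at every stationary point.

The equation $\partial\ell/\partial\delta=0$ reads
\begin{equation}\label{deq}
\sum_t(1-D_t)\,r_1(z_t)=\sum_t\bigl[\lambda(z_t)-\lambda(v_t)\bigr].
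\end{equation}
Fix $\gamma$. As $\delta\to\infty$, the left side tends to $\infty$ and the right side to $0$. As $\delta\to-\infty$, the left side tends to $0$ and the right side to $\gamma\sum_t(y_t-c_t)\in(0,\infty]$. So the strictly concave function $\ell(\cdot,\gamma)$ has a unique maximizer $\delta_\gamma$, which is smooth in $\gamma$ by the implicit function theorem.

Put $\Pi(\gamma)=\ell(\delta_\gamma,\gamma)$. Stationary points of $\ell$ correspond to zeros of $\Pi'$. At such a zero, $\Pi''$ is the Hessian form of $(d\delta_\gamma/d\gamma,1)$ and is therefore negative. Hence $\Pi'$ has at most one zero, and is positive before it and negative after it. This proves the first two assertions. Finally, $\{\Pi\ge a\}$ is an interval, and over each of its points the section of $\{\ell\ge a\}$ is an interval containing $\delta_\gamma$. So $\{\ell\ge a\}$ is connected. \qed

In particular, the likelihood ratio confidence set for a quantile, a tail probability or any other continuous real function of $(\beta,\sigma)$ is always an interval.

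Next we decide when the stationary point exists. Define
$$\bar y=\frac1{n_1}\sum_t(1-D_t)y_t,\qquad
\bar s=\frac{\sum_t(y_t^2-c_t^2)}{2\sum_t(y_t-c_t)},$$
with $\bar s=-\infty$ if some $c_t=-\infty$. Thus $\bar y$ is the mean of the uncensored values, and $\bar s$ is the center of mass of the intervals $(c_t,y_t)$.

\begin{thm}\label{exist}
The conditional ML estimator exists if and only if
$$\bar s<\bar y<\max_t y_t .$$
\end{thm}

\pf First we show necessity. At a stationary point, \eqref{first} vanishes for every $\zeta$. If $\bar y=\max_ty_t$, take $\zeta=\gamma\bar y-\delta$. The first sum in \eqref{first} is then $0$ and every integral is negative, a contradiction.

If $\bar s$ is finite, take $\zeta=\gamma\bar s-\delta$, so that
\begin{equation}\label{center}
\sum_t\int_{v_t}^{z_t}(z-\zeta)\,dz=0 .
\end{equation}
By \eqref{chi}, $\lambda U>\chi(\zeta)(z-\zeta)$ for $z\ne\zeta$. So the integrals in \eqref{first} have a positive sum, and $\sum_t(1-D_t)U(z_t)>0$. Since $p$ increases and $r_2$ decreases, on both sides of $\zeta$ we have
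$$U(z)=\frac1{p(z)}\int_\zeta^zp(s)r_2(s)\,ds\le r_2(\zeta)(z-\zeta).$$
It follows that $\sum_t(1-D_t)(z_t-\zeta)>0$, which means $\bar y>\bar s$.

For sufficiency we show that $\Pi'$ takes both signs. Let $\gamma$ be so large that $v_t\le z_t-1$ for all $t$. With $z^+=\max\{z,0\}$, there is a constant $C$ such that for all $z$
$$\frac{\phi(z)}{\Pb(z-1)}\le e^{C-|z|/2},\qquad
\frac{\Pb(z)}{\Pb(z-1)}\le e^{-\lambda(z-1)}\le e^{C-z^+/2}.$$
Since $\bar y<\max_ty_t$, there are an uncensored $i$ and a $j$ with $y_j>y_i$. As $|z_i|+z_j^+\ge\gamma(y_j-y_i)$, we get
$$\Pi(\gamma)\le n_1\log\gamma+nC-\gamma(y_j-y_i)/2\to-\infty\qquad(\gamma\to\infty).$$
So $\Pi'<0$ somewhere.

Now let $\gamma\to0$ with $\delta=\delta_\gamma$. All the $z_t$ and all the finite $v_t$ equal $-\delta_\gamma+O(\gamma)$. If some $c_t=-\infty$, then $\delta_\gamma$ stays bounded. Otherwise one side of \eqref{deq} would tend to $0$ and the other to $\infty$ along a subsequence. Hence $\Pi'(\gamma)=n_1/\gamma+O(1)>0$.

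If all $c_t$ are finite, put $S=\sum_t(y_t-c_t)$ and $\zeta=\gamma\bar s-\delta_\gamma$. The right side of \eqref{deq} is at most $\gamma S$, so $\zeta\to\infty$. By Lemma \ref{mills}(i), \eqref{deq} then gives $n_1/\zeta\sim\gamma S$. On the range $z=\zeta+O(\gamma)$ we have, uniformly, $1/p\sim\gamma S/n_1$, $Q'\to2$ and $\chi\to2$. So the first sum in \eqref{first} is $2\gamma^2S(\bar y-\bar s)+o(\gamma^2)$. The second is $o(\gamma^2)$ by \eqref{chi} and \eqref{center}. Since $\partial\ell/\partial\delta=0$, we have $\dot\ell=\gamma\Pi'(\gamma)$. Thus $\Pi'(\gamma)>0$ for small $\gamma$. \qed

With $c_t=0$ and no censoring, $\bar s<\bar y$ becomes $n^{-1}\sum_ty_t^2<2\bar y^2$, which is the known condition on the coefficient of variation.

The following proposition shows that Theorem \ref{unique} cannot be obtained in the manner of Propositions 1.1 and 1.2.

\begin{prop}
There is no $C^2$ diffeomorphism of $\R\times(0,\infty)$ onto an open convex set that makes $\ell$ concave for every sample.
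\end{prop}

\pf Suppose there is one. Take samples of size one and let $c_1\uparrow y_1$, dividing $\ell$ by $y_1-c_1$ in the censored case. We see that, for each $y$, the hazard is log-concave and convex in the new coordinates.

Fix $(\delta,\gamma)$, and consider the straight line through it in the new coordinates whose initial velocity, in the old ones, is $(\delta+m,\gamma)$. Along it, $\dot z=z-m$ and $\ddot z=a+\kappa(z-m)$ for some $a$, where $\kappa=\ddot\gamma/\gamma$. By the chain rule, $\kappa$ is a polynomial in $m$ of degree at most two. Let $\zeta=Q^{-1}(m)$. The first derivative of the log hazard along the line is $U$, and the second is
$$\widetilde V=V+(\kappa+k_*)U+(a-N_*)/p .$$
Since $-U^2\le\widetilde V\le0$, both $\widetilde V$ and $\widetilde V'$ vanish at $\zeta$. As $U'(\zeta)>0$, Lemma \ref{key} forces $a=N_*$ and $\kappa=-k(Q^{-1}(m))$. This function of $m$ is bounded and strictly monotone, so it is not a polynomial. \qed

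Uniqueness yields asymptotic normality without a compact parameter space and without any moment condition on the thresholds.

\begin{corollary}
Let Assumptions 1 and 2 hold with $\bx_t=1$. With probability tending to one, the likelihood equations have exactly one solution $(\hat\delta,\hat\gamma)$, and it is the global maximizer. It is consistent and asymptotically normal, with asymptotic variance $-\{E[\nabla^2\ell_t(\delta_0,\gamma_0)]\}^{-1}$.
\end{corollary}

\pf Put $\eta=(\gamma\delta,-\gamma^2/2)'$, $T(y)=(y,y^2)'$ and $\Psi(\eta,a)=\log\int_a^\infty e^{\eta'T(y)}dy$. Then
$$\ell_t=(1-D_t)\eta'T(y_t)+D_t\Psi(\eta,y_t)-\Psi(\eta,c_t).$$
The Hessian of $\Psi$ in $\eta$ is the covariance of $T(y)$ given $y>a$. It is bounded uniformly in $a$ and locally uniformly in $\eta$. Indeed, the covariance of $(Z,Z^2)$ given $Z>z$ is bounded for $z\le1$. For $z>1$ it equals that of $(Y,2zY+Y^2)$, where $Y=Z-z$ has $j$th conditional moment $O(z^{-j})$.

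The score at $\eta_0$ is $E[T(y_t^*)\mid y_t,D_t,c_t,u_t]-E[T(y_t^*)\mid c_t,u_t]$. It has mean zero, and by the law of total variance its covariance is minus the expected Hessian. This covariance is nonsingular. For, given the thresholds, $\{D_t=0\}$ has positive probability, and on this event each nontrivial linear combination of the score is a nonconstant polynomial in the continuous variable $y_t$.

By the uniform law of large numbers, there is an $\varepsilon>0$ such that, with probability tending to one, the average Hessian is at most $-\varepsilon I$ on a fixed ball around $\eta_0$. The average score at $\eta_0$ is $O_p(n^{-1/2})$. Taylor's formula therefore gives a local maximizer within $O_p(n^{-1/2})$ of $\eta_0$. By Theorem \ref{unique} it is the only stationary point and the global maximizer. Expanding the score about $\eta_0$ and applying the central limit theorem and the delta method completes the proof. \qed

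Replacing $y$ by $-y$ gives the results of this section for truncation from above with censoring from below.

\section{False Maxima under Truncation and Censoring on the Same Side}

In this section we pool a truncated sample with Tobit samples from the same normal population, all thresholds acting from below. Deep truncation determines $\beta/\sigma^2$, which confines $(\delta,\gamma)$ to a hyperbola. Heavy censoring acts as a linear constraint on $(\delta,\gamma)$. We choose these constraints to be chords of the hyperbola.

Call a closed ball $\BB$ a \emph{peak} of a continuous function $F$ if $\max_\BB F>\max_{\partial\BB}F$. A peak contains a local maximizer in its interior, and it remains a peak under small uniform perturbations of $F$. We need an elementary fact about penalty functions.

\begin{lemma}\label{barrier}
On an open subset of a Euclidean space let $F_R=A_R-\sum_jG_{j,R}$, where the sum is finite. Let $A$, $A_R$, $G_{j,R}\ge0$ and $f_j$ be continuous. Suppose that, as $R\to\infty$, $A_R\to A$ locally uniformly, $G_{j,R}\to0$ pointwise on $\{f_j>0\}$, and $G_{j,R}\to\infty$ locally uniformly on $\{f_j<0\}$. Let $\theta^*$ be a strict local maximizer of $A$ on ${\cal P}=\{f_j\ge0\text{ for all }j\}$, and a limit of points at which all $f_j>0$. Then every sufficiently small closed ball around $\theta^*$ is a peak of $F_R$ for all large $R$.
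\end{lemma}

\pf For such a ball $\BB$, choose $\varepsilon>0$ with $A\le A(\theta^*)-3\varepsilon$ on $\partial\BB\cap{\cal P}$. On the compact set $\partial\BB\cap\{A\ge A(\theta^*)-2\varepsilon\}$, the function $\min_jf_j$ is negative and bounded away from $0$. So $F_R\to-\infty$ uniformly there. On the rest of $\partial\BB$, $F_R\le A(\theta^*)-2\varepsilon+o(1)$. Finally, $\BB$ contains a point with all $f_j>0$ and $A>A(\theta^*)-\varepsilon$, and $F_R\to A$ at that point. \qed

\begin{thm}\label{same}
For every $d\ge1$ there is a correctly specified i.i.d.\ design with $\bx_t=1$ and the following properties. Each observation belongs to one of finitely many known groups, of which one is truncated from below and the others are censored from below. Almost surely, for all large $n$, the log likelihood has a local maximum that is not global in each of $d$ fixed disjoint compact sets, none of which contains the true parameter.
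\end{thm}

\pf For large $R$, write $\gamma=g/R$ and $\delta=-Ra$ with $g,a>0$. Let the true value be $(g,a)=(1,1)$. All estimates below are locally uniform in $(g,a)$. Put $\psi(s)=\log s-s$, which has its unique maximum at $s=1$.

An observation truncated from below at $0$ has log likelihood
$$\log[\gamma\lambda(Ra)]-ga\,y-\gamma^2y^2/2 .$$
If the true parameter is $(1,a_0)$, then $y/R$ is distributed as $Z-Ra_0$ given $Z>Ra_0$. By Lemma \ref{mills}(i), the expected log likelihood converges to
\begin{equation}\label{trunclim}
\log(ga)-ga/a_0=\psi(ga/a_0)+\log a_0 .
\end{equation}
Here $a_0=1$.

For $j=2,\dots,d+2$, let
$$m_j=\frac1{j(j+1)},\qquad b_j=\frac1j+\frac1{j+1}<1,\qquad f_j=m_jg+a-b_j .$$
Group $j$ is untruncated and is censored from below at $R^2m_j$. The standardized threshold is $z=R(m_jg+a)$, with true value $z^0=R(m_j+1)$. The expected log likelihood of this group is
$$\Phi(z^0)\log\Phi(z)+E\Bigl[1_{\{Z>z^0\}}\log\bigl\{\gamma\,\phi\bigl(z+g(Z-z^0)\bigr)\bigr\}\Bigr],$$
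and the second term is $O(R^2\Pb(z^0))=O(R^2e^{-R^2/2})$.

Sample the truncated group with probability proportional to $1$, and group $j$ with probability proportional to $e^{R^2b_j^2/2}$. Up to a positive factor, the expected log likelihood is then $F_R=A_R-\sum_jG_{j,R}$, where
$$G_{j,R}=-e^{R^2b_j^2/2}\,\Phi(z^0)\log\Phi(z)
=\exp\Bigl\{\tfrac12R^2\bigl[b_j^2-(m_jg+a)^2\bigr]+O(\log R)\Bigr\},$$
and where $A_R\to A=\psi(ga)$ because $b_j<1$. So the convergence hypotheses of Lemma \ref{barrier} hold.

The function $A$ is maximal exactly on the hyperbola $a=1/g$. There
$$f_j=m_j(g-j)(g-j-1)/g .$$
Hence, for $2\le g\le d+3$, the hyperbola meets ${\cal P}$ exactly at the integer values of $g$. The points $(i,1/i)$, $i=3,\dots,d+2$, are therefore strict local maximizers of $A$ on ${\cal P}$. Increasing $a$ at any of them makes all $f_j$ positive. By Lemma \ref{barrier}, we can fix $R$ so that $F_R$ has $d$ disjoint peaks which exclude $(1,1)$.

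The truncated group identifies the parameter. By Jensen's inequality, the maximum of $F_R$ on each peak is thus less than $F_R(1,1)$. The average log likelihood of the sample is a finite sum of continuous functions of the parameter, multiplied by sample frequencies and sample moments of order at most two. So it converges almost surely, locally uniformly, to its expectation. For all large $n$ it has the same peaks, and its maximum on each is less than its value at the true parameter. \qed

\section{False Maxima in the Presence of a Regressor}

We now take $\bx_t=(1,x_t)'$ and $\bd=(\delta_1,\delta_2)'$. A regressor allows the latent mean to have opposite signs in two groups, and this removes the distinction between the two sides.

\begin{thm}\label{reg}
For every $d\ge1$ there is a model satisfying Assumptions 1 and 2, with $(x_t,c_t,u_t)$ taking finitely many values and $E(\bx_t\bx_t')$ nonsingular, for which the log likelihood has $d$ false maxima in the sense of Theorem \ref{same}. The same is true with censoring from below in place of censoring from above.
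\end{thm}

\pf Write
$$\gamma=g/R,\qquad -\delta_1-\delta_2x=R\,[ax+w(x+1)],$$
where $g$, $a$ and $a+2w$ are positive. Let the true value be $(g,a,w)=(1,1,0)$. Take two uncensored groups of weight $1$, truncated from below at $0$, with $x=1$ and $x=2$. They identify the parameter and make $E(\bx_t\bx_t')$ nonsingular. By \eqref{trunclim}, their contribution converges to
$$A=\psi\bigl(g(a+2w)\bigr)+\psi\bigl(g(a+\tfrac32w)\bigr)+\log2,$$
which is maximal exactly on $\{w=0,\ ga=1\}$.

For $j=2,\dots,d+2$, add an untruncated group of weight $e^{R^2b_j^2/2}$, with $x=-1$, censored from above at $-R^2m_j$. Its standardized threshold is $-R(m_jg+a)$. By symmetry of the normal law, its expected log likelihood is that of group $j$ in Theorem \ref{same}. The rest of that proof applies at the points $(i,1/i,0)$.

For the last assertion, place group $j$ at $x=1$ and censor it from below at $R^2m_j$. This replaces $a$ by $a+2w$ in $f_j$, which changes nothing on the set where $A$ is maximal. \qed

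This construction uses several thresholds. Our last result shows that uniqueness also fails when, as in the classical models, the thresholds are known constants.

\begin{thm}\label{fixed}
Let $c_t=0$ and $u_t=1$ for all $t$. For every $d\ge1$ there is a sample, with $\sum_t\bx_t\bx_t'$ nonsingular, whose log likelihood has local maxima in $d$ disjoint compact sets. They persist under small changes of the uncensored values.
\end{thm}

\pf Let
$$\alpha(w)=\frac{w}{3e^{(w^2-1)/2}-2}.$$
Then $\alpha(1)=1$, $\alpha'(1)=-2$ and $\alpha''(1)=6$. Choose $0<w_0<\dots<w_{d+1}$ in an interval around $1$ on which $\alpha>0$, $\alpha'<-1$ and $\alpha''>0$. For $j=0,\dots,d$, the chord of the graph $a=\alpha(w)$ over $[w_j,w_{j+1}]$ has slope less than $-1$. So it lies on a line
$$L_j(a,w):=(\xi_j-1)a+\xi_jw=e_j,\qquad\text{with }\xi_j>1,\ e_j>0 .$$

For a large integer $R$ and $g,a,w>0$, write
$$\gamma=g/R,\qquad -\delta_1-\delta_2x=R\,[a+x(a+w)].$$
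The table lists the sample and the contribution \eqref{lik} of each observation, with errors locally uniform in $(g,a,w)$.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|c|c|c}
number & $x_t$ & $y_t$ & $\ell_t$\\ \hline
$R^2$ & $0$ & censored & $-ga+o(1)$\\
$R^2$ & $1$ & $1/R$ & $\log[g(2a+w)]+o(1)$\\
$1$ & $-1$ & $1/2$ & $-R^2w^2/2+O(\log R)$\\
$\lceil \exp(R^2e_j^2/2)\rceil$ & $-\xi_j$ & censored & $-\exp\{-R^2L_j^2/2+O(\log R)\}$
\end{tabular}
\end{center}

Thus $\ell/R^2$ satisfies the convergence hypotheses of Lemma \ref{barrier}, with $f_j=L_j-e_j$ and
$$A=\psi(ga)+\bigl[\log(2+w/a)-w^2/2\bigr].$$
The bracket is strictly decreasing in $a$, and equals $\log3-1/2$ when $a=\alpha(w)$. By strict convexity of $\alpha$, the vertices $(a,w)=(\alpha(w_i),w_i)$ satisfy all the constraints, and every other feasible pair with $w_0\le w\le w_{d+1}$ has $a>\alpha(w)$. So the points
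$$(g,a,w)=\bigl(1/\alpha(w_i),\,\alpha(w_i),\,w_i\bigr),\qquad i=1,\dots,d,$$
are strict local maximizers of $A$ on ${\cal P}$. Increasing $a$ at any of them makes all $f_j$ positive. Lemma \ref{barrier} gives $d$ disjoint peaks for large $R$, and peaks are stable under small changes of the uncensored values. \qed

The designs in Sections 3 and 4 are very unbalanced. They show that nonsingularity of $E(\bx_t\bx_t')$ puts no bound on the number of local maxima, but they do not indicate how often several maxima occur in ordinary data. We also do not know whether the expected log likelihood of a correctly specified model can have a false maximum in the setting of Theorem \ref{fixed}.

\end{document}
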